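# Gentle Nearest Neighbors Boosting without Weak Learning: The Worst-Case Exponent in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gentle Nearest Neighbors Boosting (GNNB) converges at a guaranteed rate under a weak learning assumption. We study what remains without that assumption, for smooth, convex, decreasing losses such as the logistic loss. We consider two-class samples in $\mathbb R^d$ that some leveraged $k$-NN rule with $n$ nonzero coefficients classifies correctly. Greedy GNNB reaches any fixed surrogate risk in $\mathrm{poly}(k,n)\,(Ck)^{(1-1/d)n}$ iterations, which is polynomial on the line. Our main result is that the exponent $1-1/d$ is exact. For fixed $d\ge2$ and $\tau<1$, large $k$ and $n\ge k\log k$, we construct such samples, of size $O(n)$, on which the surrogate risk stays above $\tau$ times its initial value for $(ck/\log^2k)^{(1-1/d)n}$ iterations. This holds however the leveraged examples are chosen. The construction also gives a geometric version of a theorem of Alon and Vu: the largest possible entry in the inverse of an $N\times N$ point–halfspace incidence matrix in $\mathbb R^d$ is $N^{(1/2-1/(2d)+o(1))N}$.

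## 1 INTRODUCTION

A leveraged nearest neighbors (NN) rule attaches a real coefficient to the vote of each training example. Boosting fits these coefficients one at a time. UNN [2] does so by solving a nonlinear equation at each iteration. GNNB, due to Nock, Bel Haj Ali, D'Ambrosio, Nielsen and Barlaud [1], takes a step that is linear in the edge. On $m$ examples, it needs $O(m/(\vartheta\varrho)^2)$ weight updates, where $\vartheta$ and $\varrho$ are the constants of a Weak Learning Assumption (WLA). The later analysis in [3] also relies on weak learning.

It is natural to ask whether the WLA can be weakened to the mere existence of a correct leveraged rule. For arbitrary weak classifiers there are known obstacles. Mukherjee, Rudin and Schapire [4] give a feature matrix on which AdaBoost needs $\Omega(2^m/\log m)$ rounds. Håstad [5] and Alon and Vu [6] show that $n$ binary features can require weights of size $n^{(1/2+o(1))n}$.

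These constructions choose their matrices freely. In NN boosting, the sample itself determines the weak classifiers. Each example receives exactly $k$ votes, from the points of a ball centered at it, and in fixed dimension each example casts $O(k)$ votes. One could hope that this geometry forces fast convergence.

We determine how much it helps. Fix $d\ge2$ and a target surrogate risk between the initial value $1$ and the infimum $0$. Over samples that $n$ leveraged examples can fit, the worst-case number $T$ of iterations of GNNB satisfies
$$
\Big(\frac{ck}{\log^2k}\Big)^{(1-1/d)n}\;\le\;T\;\le\;(Ck)^{(1-1/d)n}\tag{1}
$$
for large $k$ and $n\ge k\log k$. The upper bound is for the greedy choice of examples (Theorem 2). The lower bound is for every choice (Theorem 3). In the plane, the logistic risk can thus stay above $0.99$ for $k^{(1/2-o(1))n}$ iterations, whereas $k^{(1/2+o(1))n}$ greedy iterations always bring it below $0.01$.

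Section 2 gives definitions. Section 3 builds systems of halfspaces that divide a weight by a very large factor. Section 4 turns them into samples and proves (1). Section 5 compares the results with earlier work.

## 2 DEFINITIONS

Throughout, $\kappa=\frac12-\frac1{2d}$. The positive constants $c,C$, and those in $O(\cdot)$, may change from line to line. They depend only on $d$ and on the parameters $\psi,H,\varepsilon,\tau$ introduced below.

### 2.1 Leveraged NN rules

A sample consists of $m\ge k$ distinct points $x_i\in\mathbb R^d$ with labels $y_i=\pm1$. We assume there is no distance tie at rank $k$, so some closed Euclidean ball $B_i$ centered at $x_i$ contains exactly $k$ sample points, including $x_i$. Write $j\sim_k i$ if $x_j\in B_i$. The leveraged rule with coefficients $\alpha\in\mathbb R^m$ is
$$h_\alpha(x_i)=\sum_{j\sim_k i}\alpha_jy_j .$$
The sample is *$n$-separable* if $y_ih_\alpha(x_i)>0$ for all $i$, for some $\alpha$ with at most $n$ nonzero entries. Neighbors are always computed in the whole sample, and the algorithm may leverage any example.

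### 2.2 Gentle boosting

The loss $\psi$ is convex and nonincreasing, with $\psi(0)=1$, $\psi(+\infty)=0$ and an $H$-Lipschitz derivative. This covers the logistic and Matsushita losses of [1]. The surrogate risk is
$$R(\alpha)=\frac1m\sum_i\psi(y_ih_\alpha(x_i)).$$
We have $R(0)=1$, and $\inf R=0$ on separable samples.

**GNNB** has a parameter $\varepsilon\in(0,1)$ and starts from $\alpha=0$. At each iteration it picks an index $j$ and adds $\delta_j$ to $\alpha_j$, where
$$
w_i=-\psi'(y_ih_\alpha(x_i)),\qquad \eta_j=\sum_{i:\,j\sim_ki}w_iy_iy_j,\qquad \delta_j=\frac{2(1-\varepsilon)\eta_j}{Hn_j},
$$
and $n_j=|\{i:j\sim_ki\}|\in[1,m]$. The *greedy* choice maximizes $|\eta_j|$. By smoothness, an iteration decreases $R$ by at least
$$
\frac{\delta_j\eta_j}m-\frac{Hn_j\delta_j^2}{2m}=\frac{2\varepsilon(1-\varepsilon)\eta_j^2}{Hn_jm}\ge\frac{\varepsilon H\delta_j^2}{2m}.\tag{2}
$$
The total decrease is at most $1$. By Cauchy–Schwarz, after $T$ iterations,
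$$\|\alpha\|_1^2\le 2mT/(\varepsilon H).\tag{3}$$

### 2.3 Four known facts

Facts 1–3 assume $d\ge2$. The *ply* of a family of balls is the largest number of them with a common point.

**Fact 1** [7]. For $s$ balls of ply at most $K$, some sphere meets $O(K^{1/d}s^{1-1/d})$ of them and has at most $\frac{d+1}{d+2}s$ of the others on each side.

**Fact 2** [8], [9]. Any $s$ points of $\mathbb R^d$ can be ordered so that every ball separates $O(s^{1-1/d})$ consecutive pairs.

**Fact 3** [10], [11]. Real weights on any $s$ points of $\mathbb R^d$ can be rounded to integers so that the weight of every halfspace changes by $O(s^\kappa)$. This combines Matoušek's discrepancy bound with the Lovász–Spencer–Vesztergombi rounding theorem.

**Fact 4** [12]. For every integer $N\ne0$, any $C\log^2(|N|+2)$ consecutive integers include one coprime to $N$.

## 3 DIVIDING WEIGHTS WITH HALFSPACES

In this section $d\ge2$. We write points as $x=(x',x_d)=(x_1,x'',x_d)$ and call the last axis vertical. A *lower halfspace* is a set $\{x:x_d<\langle\xi,x'\rangle+\theta\}$.

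A *system* is a finite set $X$ together with a finite set $\mathcal G$ of lower halfspaces whose boundaries avoid $X$. For $v\in\mathbb R^X$, put $v(G)=\sum_{x\in X\cap G}v(x)$. We use three notions.

- The *kernel* is the space of all $v$ with $v(G)=0$ for every $G\in\mathcal G$.
- The *depth* is the largest number of halfspaces containing one point of $X$.
- The *free region* is the set of points strictly above all boundaries. It is open and meets every vertical line. A point added there is an unconstrained variable.

Suppose no point of $X$ has $|x_1|=1$, and let $X^-=\{x\in X:x_1<-1\}$ and $X^+=\{x\in X:x_1>1\}$. The system is a *divider of ratio* $\rho\neq0$ if its kernel vectors of total sum zero form a line, spanned by a vector $v$ with
$$v(X^-)=-1,\qquad v(X^+)=\rho .$$

We need two small dividers, both in the $(x_1,x_d)$-plane.

- The *wire* has the points $(\pm2,0)$ and no halfspace. Its ratio is $1$.
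- The *halver* has the points $(-3,0),(-2,0),(0,-10),(2,10)$ and the two halfspaces $x_d<\pm(x_1+5/2)$. Here $v=(-\frac12,-\frac12,\frac12,\frac12)$, and the ratio is $\frac12$.

**Theorem 1:** Let $g$ be a large integer, $b=g^d$ and $L=\lceil\log^2b\rceil$. There is a divider with $Lb+O(b\log b)$ points, $Lb+O(b\log b)$ halfspaces and depth $O(b\log b)$, such that
$$\|v\|_1\le10|X|,\qquad 0<|\rho|\le(cb)^{-\kappa Lb}.$$

The proof occupies the rest of this section. We start from a large determinant and convert it into a small ratio, using only a vanishing fraction of additional halfspaces.

### 3.1 Halfspaces give large determinants

The first lemma follows the spectral method of discrepancy theory; see Chazelle [13]. We need a version in which the first coordinates take few values.

**Lemma 1:** There are sets $P,Q\subset\mathbb R^d$ of size $b$ with the following properties. In each set, the first coordinates take at most $52g$ values and the last coordinates are distinct. We have $p_d+q_d\ne\langle p',q'\rangle$ for all $p\in P$, $q\in Q$. The matrix
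$$M_{qp}=\mathbf 1[p_d+q_d<\langle p',q'\rangle]$$
satisfies $D:=|\det M|\ge(cb)^{\kappa b}$.

**Proof:** Let $P=\{0,\dots,g-1\}^d$ and $N=52g$. Draw $\xi$ uniformly from $\{0,\frac1N,\dots,\frac{N-1}N\}^{d-1}$ and, independently, $\theta$ uniformly from $I=[-1,dg+1]$. Let $r\in\{0,1\}^P$ be the row defined by $q=(-\xi,-\theta)$.

Fix $z\in\mathbb R^P$. Put $f_\xi(\theta)=\langle r,z\rangle$ and $\hat z(\nu)=\sum_pz_pe^{-2\pi i\langle\nu,p\rangle}$. The function $f_\xi(\theta+\frac14)-f_\xi(\theta)$ is supported in $[-\frac14,dg]$. Its Fourier transform at $t$ has modulus $|\hat z(t\xi,t)\sin(\pi t/4)/(\pi t)|$. Plancherel's identity gives
$$\int_If_\xi(\theta)^2\,d\theta\ge c\int_1^2|\hat z(t\xi,t)|^2\,dt.\tag{4}$$

Let $f$ be a trigonometric polynomial of period $1$ and degree less than $g$. For $t\in[1,2]$, the intervals $[jt/N,(j+1)t/N]$ with $0\le j<N$ cover $[0,1]$ and have length at most $2/N$. Therefore
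$$\|f\|_2^2\le\frac2N\sum_{j<N}|f(jt/N)|^2+\frac2N\int_0^1\big|(|f|^2)'\big| .$$
The last integral is at most $2\|f\|_2\|f'\|_2\le4\pi g\|f\|_2^2$. Since $8\pi/52<1/2$, the mean of $|f(jt/N)|^2$ is at least $\|f\|_2^2/4$.

Apply this in each of the first $d-1$ variables of $\hat z$, and integrate over $t\in[1,2]$. With (4) and Parseval's identity, we get $\mathbb E\langle r,z\rangle^2\ge(c/g)\|z\|^2$. For $b$ independent rows, expanding the determinant gives
$$\mathbb E(\det M)^2=b!\,\det\mathbb E[rr^\top]\ge b!\,(c/g)^b\ge(cb)^{2\kappa b}.$$
Equalities $p_d+q_d=\langle p',q'\rangle$ have probability zero. Choose an outcome that avoids them and attains the bound. A small perturbation makes the last coordinates distinct. ∎

### 3.2 The determinants can be chained

Let $P_t=P$ for even $t$ and $P_t=Q$ for odd $t$, each ordered lexicographically by $(p_1,p_d)$. Correspondingly, let $M_t=M$ for even $t$ and $M_t=M^\top$ for odd $t$. Let $U$ be the $b\times b$ matrix with ones on and below the diagonal and zeros above it.

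**Lemma 2:** There is a system of depth at most $2b$, with $L+1$ blocks of $b$ points and $L$ stages of $b$ halfspaces, whose kernel equations are
$$M_tz_t+Uz_{t+1}=0\qquad(0\le t<L).\tag{5}$$
Here $z_t\in\mathbb R^b$ lists the variables of block $t$. In each block, the first coordinates take at most $52g$ values.

**Proof:** Let $\zeta>0$ be small and $\mu_t=\zeta^{t/(L+1)}$. Block $t$ consists of the points
$$\Big(t+\zeta p_1,\ \ \mu_tp'',\ \ \tfrac{t(t-1)}2+t\zeta p_1+\zeta^2p_d\Big),\qquad p\in P_t .$$
Fix $\nu>0$ smaller than every gap between last coordinates in $P$ or in $Q$. Put $\gamma_q=2q_d-q_1^2+\nu$. For each $q\in P_{t+1}$, stage $t$ contains the halfspace on which
$$x_d-\tfrac{t(t-1)}2-(t+\zeta q_1+\zeta^2\gamma_q)(x_1-t)-\zeta^2\mu_t^{-1}\langle q'',x''\rangle+\zeta^2q_d$$
is negative. We evaluate this function as $\zeta\to0$.

- On a block $s\notin\{t,t+1\}$, it tends to $(s-t)(s-t-1)/2\ge1$, because $\mu_s/\mu_t\le1/\zeta$.
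- On block $t$, it equals $\zeta^2(p_d+q_d-\langle p',q'\rangle)+O(\zeta^3)$. This gives $M_t$.
- On block $t+1$, it equals $\zeta(p_1-q_1)+O(\zeta^2)$. When $p_1=q_1$, it equals $\zeta^2(p_d-q_d-\nu)+o(\zeta^2)$. So it is negative exactly when $p\le q$ in the lexicographic order. This gives $U$. ∎

The matrices $U^{-1}M_t$ have entries in $\{0,\pm1\}$. Hence (5) expresses every $z_t$ as an integer linear function of $z_0$. In particular $z_L=\Phi z_0$, where $|\det\Phi|=D^L$ and the entries of $\Phi$ are at most $b^L$ in absolute value.

### 3.3 A large determinant gives a large ratio

We now close the chain into a loop, in a way that prevents the determinant from cancelling in Cramer's rule. Creating coprimality by small shifts is a familiar device in computer algebra; see for example [14].

**Lemma 3:** There is a tridiagonal integer matrix $Z$, with entries at most $b^3$ in absolute value, such that $V=\Phi+Z$ has the following properties. First, $|\det V|\ge D^L$. Second, $\det V$ is coprime to the leading principal minor of $V$ of order $b-1$.

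**Proof:** Start from $Z=0$ and set the entries in the order $Z_{11},Z_{21},Z_{12},Z_{22},Z_{32},\dots$. The determinant of $V$ is affine in each entry. So at each step there is a sign such that no value of that sign decreases $|\det V|$. We always use that sign, or zero.

Let $\Delta_i$ be the leading principal minors of $V$, with $\Delta_0=1$. We make each $\Delta_i$ nonzero and coprime to $\Delta_{i-1}$. For $i=1$, some $Z_{11}\in\{0,\pm1\}$ works. For the inductive step, use the Desnanot–Jacobi identity, which gives
$$\Delta_{i+1}\Delta_{i-1}\equiv-\Gamma\Gamma'\pmod{\Delta_i}.$$
Here $\Gamma$ is the minor with rows $1,\dots,i-1,i+1$ and columns $1,\dots,i$, and $\Gamma'$ is the minor with these two index sets exchanged.

The minor $\Gamma$ is affine in $Z_{i+1,i}$ with slope $\Delta_{i-1}$, a unit modulo $\Delta_i$. By Fact 4, some value of the required sign and of size $O(\log^2(|\Delta_i|+2))$ makes $\Gamma$ coprime to $\Delta_i$. Treat $\Gamma'$ in the same way with $Z_{i,i+1}$, which does not affect $\Gamma$. Then $\Delta_{i+1}$ is coprime to $\Delta_i$ for every $Z_{i+1,i+1}$, and some value in $\{0,\pm1\}$ makes it nonzero.

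Inductively $|\Delta_i|\le(2b^{L+1})^b$. The new entries are therefore $O(b^2\log^6b)$, which is at most $b^3$ for large $b$. ∎

Add a scalar variable $z_*$ and the $b$ equations
$$z_L+Zz_0=z_*e_b,\tag{6}$$
where $e_b$ is the last basis vector of $\mathbb R^b$. The solutions of (5) and (6) form a line. It is spanned by the integer vector $\mathbf z$ with $z_*=\det V$ and $z_0=\operatorname{adj}(V)e_b$. The last entry of $z_0$ is $\Delta_{b-1}$, so the entries of $\mathbf z$ have no common factor.

**Lemma 4:** There is an integer vector $a$ with $\langle a,\mathbf z\rangle=1$ whose entries are $O(b^\kappa)$ on blocks $1,\dots,L$ and $O(b^3)$ elsewhere.

**Proof:** Take any integer vector $a^0$ with $\langle a^0,\mathbf z\rangle=1$. Then $a^0-\mathbf z/\|\mathbf z\|^2$ is orthogonal to $\mathbf z$. So it equals $\sum_i\lambda_ir_i$, where the $\lambda_i$ are real and the $r_i$ are the coefficient vectors of (5) and (6). For any integers $\bar\lambda_i$, the vector
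$$a=a^0-\sum_i\bar\lambda_ir_i=\frac{\mathbf z}{\|\mathbf z\|^2}+\sum_i(\lambda_i-\bar\lambda_i)r_i$$
is integral and satisfies $\langle a,\mathbf z\rangle=1$. The first term on the right has entries at most $1$ in absolute value.

For (6), round each $\lambda_i$ to the nearest integer. This contributes $O(b^3)$ on block $0$ and at most $1$ elsewhere.

For (5), regard each lower halfspace as the point $(\xi,\theta)\in\mathbb R^d$. Those containing a given $x$ then form a halfspace. By Fact 3, the $b$ multipliers of one stage can be rounded so that they contribute $O(b^\kappa)$ at every point. Each block meets at most two stages. ∎

### 3.4 The extra equations are cheap

**Lemma 5:** Let $\Omega$ be an open subset of the free region of a system $(X,\mathcal G)$. Let $\Pi_1,\dots,\Pi_l$ be distinct nonvertical hyperplanes that meet $\Omega$. One can add $l$ points of $\Omega$ and $2l$ lower halfspaces so that restriction to $X$ maps the new kernel bijectively onto
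$$\{v\text{ in the old kernel}:\ v(\Pi_1)=\dots=v(\Pi_l)=0\}.$$

**Proof:** Let $G_i$ be the lower halfspace bounded by $\Pi_i$. Crossing $\Pi_i$ at a generic point of $\Omega$ changes the indicator of $G_i$ and no other. The $l$ indicators are thus linearly independent on $\Omega\setminus(X\cup\bigcup_i\Pi_i)$. Choose $l$ points there whose incidence matrix with the $G_i$ is nonsingular.

For each $i$, add two translates of $G_i$, one slightly lower and one slightly higher. The difference of their equations is $v(\Pi_i)=0$. The equations of the lower translates determine the $l$ new variables uniquely. ∎

**Proof of Theorem 1:** Start from the system of Lemma 2.

*Grouping equal coefficients.* Move each point $x$ by $\sigma a(x)$ along the first axis. For small $\sigma>0$, the equations (5) are unchanged, and points that now share a first coordinate have the same coefficient $a(x)$. Group the points by first coordinate. Since $gb^\kappa\le b^{3/4}$, the number of groups is at most
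$$b+L\cdot52g\cdot O(b^\kappa)=O(b).$$
Apply a very small shear $x_1\mapsto x_1+\sigma'x_d$ to the points. Each group now lies on its own nonvertical hyperplane, and these hyperplanes are parallel and meet the free region. Put one new point of the free region on each of them. The equation $v(\Pi)=0$ makes its variable equal to minus the sum of the group.

*Arithmetic.* Introduce $z_*$ and a variable $z_\circ$, defined as the value of the linear form $a$. Written with the group sums, this definition and (6) have $O(b)$ terms in all, with integer coefficients $O(b^3)$. By doubling and adding, they are equivalent to $O(b\log b)$ equations, each saying that two or three terms with coefficient $1$ sum to zero. This uses $O(b\log b)$ auxiliary variables, all uniquely determined. Give $z_*$, $z_\circ$ and each auxiliary variable a generic point of the free region.

For each of these short equations, choose a generic segment in the free region and put one fresh point on it for each term. Take a hyperplane through the segment. For each fresh point, also take a hyperplane through it and the point of its variable. The latter hyperplanes copy the variables with a change of sign, and the former imposes the equation. With generic choices, all hyperplanes are distinct, nonvertical and contain only the intended points.

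Apply Lemma 5 to all the hyperplanes chosen so far. The kernel is now a line, spanned by a vector with entries $z_\circ=1$ and $z_*=\det V$.

*The two ends.* In the current free region, add generic points $x^-$ and $x^+$, to the left and to the right of all other points. Join $x^+$ by a hyperplane to the point of $z_\circ$. Join $x^-$ to a point where the kernel vector is largest in absolute value. Apply Lemma 5 with $l=2$, taking for $\Omega$ the part of the free region strictly between $x^-$ and $x^+$ in the first coordinate.

Add a last point in the new free region, again between $x^-$ and $x^+$. Its variable is fixed by the condition that the total sum is zero. An affine change of the first coordinate gives $X^\pm=\{x^\pm\}$. We obtain a divider with $0<|\rho|\le1/|\det V|\le D^{-L}$.

We added $O(b\log b)$ points and halfspaces, which gives the stated sizes and depth. When $v(x^-)=-1$, all entries except the last three are at most $1$ in absolute value. The inverse of a nonsingular $2\times2$ binary matrix has entries in $\{0,\pm1\}$, so the two entries added by the last use of Lemma 5 are at most $2|X|$ each. The last entry is then at most $5|X|$. Hence $\|v\|_1\le10|X|$. ∎

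## 4 WORST-CASE PROPERTIES OF GNNB

### 4.1 Greedy GNNB converges without the WLA

**Theorem 2:** Let $d,k,n\ge1$ and $\tau\in(0,1)$. On every $n$-separable sample in $\mathbb R^d$, greedy GNNB reaches $R\le\tau$ within $Ck^2n^6(Ck)^{(1-1/d)n}$ iterations.

The proof rests on a bound for minors.

**Lemma 6:** The incidence matrix of $r$ points and $r$ balls of ply at most $K$ has determinant at most $(CK)^{\kappa r}$ in absolute value.

**Proof:** For $d=1$, this is the total unimodularity of interval matrices. Let $d\ge2$ and suppose the determinant is nonzero.

Split the points and balls recursively by Fact 1, passing each ball that meets the sphere to both children. Stop at nodes with at most $C_1K$ balls. Each point reaches one leaf, and this leaf has every ball that contains the point.

For a large constant $C_1$, the children of a node with $s$ balls have at most $(1-\frac1{2d+4})s$ balls each, and at most $s(1+C(K/s)^{1/d})$ together. Sizes decrease geometrically along each branch, so the product of the factors $1+C(K/s)^{1/d}$ along a branch is bounded. The leaves therefore have $O(r)$ balls in total.

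By nonsingularity, a leaf with $s$ balls has at most $s$ points. Order them by Fact 2, and replace the row of each point after the first by its difference with the preceding row. The determinant is unchanged. The new matrix has entries in $\{0,\pm1\}$, of which $O(rK^{1-1/d})$ are nonzero. Hadamard's inequality and the AM–GM inequality give the bound. ∎

**Proof of Theorem 2:** The balls $B_i$ have ply $O(k)$, by Stone's argument [15]. Indeed, cover $\mathbb R^d$ by $O(1)$ cones of angular diameter at most $60^\circ$ with apex $z$. If one cone contained $k+1$ centers, other than $z$, of balls containing $z$, then the ball of the farthest center would contain them all.

Hence $n_j=O(k)$. Every example has a neighbor with a nonzero coefficient in the separating rule, so $m=O(kn)$.

Let $A_{ij}=\mathbf 1[j\sim_ki]$. Among the columns of $A$ used by a separating rule, keep a maximal independent set. On these coordinates, the polyhedron $\{\alpha:y_ih_\alpha(x_i)\ge1\text{ for all }i\}$ is nonempty and contains no line. It therefore has a vertex $\alpha^*$. Cramer's rule and Lemma 6 give
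$$\|\alpha^*\|_1\le\Lambda:=n^2(Ck)^{\kappa n}.$$

Let $z_\tau$ satisfy $\psi(z_\tau)=\tau$. While $R>\tau$, some example has margin below $z_\tau$, and hence weight at least $|\psi'(z_\tau)|>0$. Thus
$$\Lambda\max_j|\eta_j|\ge\sum_j\alpha_j^*\eta_j=\sum_iw_iy_ih_{\alpha^*}(x_i)\ge|\psi'(z_\tau)|.$$
By (2), each such greedy iteration decreases $R$ by at least $c/(m\Lambda)^2$. ∎

### 4.2 GNNB stalls for every choice of examples

We now state the main result.

**Theorem 3:** Fix $d\ge2$ and $\tau\in(0,1)$. For all sufficiently large $k$ and all $n\ge k\log k$, there is an $n$-separable sample of $m\le Cn$ points in $\mathbb R^d$ on which
$$R(\alpha)\le\tau\quad\Longrightarrow\quad\|\alpha\|_1\ge\Big(\frac{ck}{\log^2k}\Big)^{\kappa n}.\tag{7}$$
Consequently, for any sequence of indices, GNNB needs at least $(ck/\log^2k)^{(1-1/d)n}$ iterations to reach $R\le\tau$.

**Proof:** We connect dividers in series. The resulting kernel vector supplies both the labels and a weighting of the examples under which every edge is tiny.

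*Step 1: the dividers.* Choose the largest $g$ with $Lb\le k/8$. Then $b=\Theta(k/\log^2k)$ and $Lb=\Theta(k)$. For large $k$, the divider of Theorem 1 has at most $k/4$ points and at most $k/4$ halfspaces.

Take $s_1\ge1$ wires, then $s_2=\lceil3\log_2k\rceil$ halvers, then $s_3$ copies of this divider. We fix $s_1$ and $s_3$ in Step 6. Index the dividers by $t=1,\dots,s$, with data $X_t,\mathcal G_t,v_t,\rho_t$. Put $\phi_t=\rho_1\cdots\rho_t$ and $\phi_0=1$.

Let $J_t$ be the largest number of sets among $X_t^-$, $X_t^+$ and the members of $\mathcal G_t$ that contain one point of $X_t$. It equals $1$ for a wire, $2$ for a halver and $O(b\log b)$ otherwise. In all cases $|X_t|+J_t\le k$.

*Step 2: the points.* Choose $\zeta>0$ small, and then $\sigma>0$ much smaller. With $e_1,e_d$ the first and last basis vectors of $\mathbb R^d$, put
$$c_t=2t(1+\zeta)e_1,\qquad o_t=c_t+e_d,\qquad \iota_t(x)=c_t+(\zeta x',\zeta^2x_d).$$
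The sample consists of $o_{s+1}$ and of the following *module* for each $t\le s$.

- A *port* $p_t=c_t+(1+\zeta)e_1$.
- For each $G\in\mathcal G_t$, the mirror image $p_{t,G}$ of $o_t$ in the boundary of $\iota_t(G)$. It is within $O(\zeta)$ of $c_t-e_d$.
- A *ruler* $O_t=\{o_t+i\sigma(e_1-e_d):0\le i<J_t\}$.
- A cluster $E_t$ of $k-J_t$ points, each a copy of some $\iota_t(x)$ with $x\in X_t$.
- A cluster $F_t$ of $k-1$ points. Each is a copy either of a *monitor* $z+0.9(e_1+e_d)$ with $z\in O_t$, or of the *relay* $o_{t+1}+0.9(e_d-e_1)$.

We call the positions being copied *types*. Each type gets at least one copy, and Step 5 fixes the multiplicities. Copies are distinct points arbitrarily close to their type. Module $t$ has $2k+|\mathcal G_t|$ examples. In this step, $O(\cdot)$ refers to $\zeta,\sigma\to0$ with the dividers fixed.

Consider a type $q=\iota_t(x)$. Its own cluster is at distance $O(\zeta)$. The ruler $O_t$, the points $p_{t,G}$ and the adjacent ports are at distance $1+O(\zeta)$. All other examples are at distance more than $1.9$.

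By reflection, $p_{t,G}$ is closer to $q$ than $o_t$ is exactly when $x\in G$. For the ports,
$$|q-p_t|^2-|q-o_t|^2=2\zeta(1-x_1)+O(\zeta^2),$$
and the same holds for $p_{t-1}$ with $1+x_1$ in place of $1-x_1$. The distance from $q$ to the ruler points decreases strictly with their index $i$. So the $k$ neighbors of a copy of $q$ are:

- all of $E_t$;
- the points $p_{t,G}$ with $x\in G$;
- $p_t$ if $x\in X_t^+$, and $p_{t-1}$ if $x\in X_t^-$ and $t>1$;
- as many ruler points as are needed to reach $k$, in decreasing order of index.

The definition of $J_t$ ensures that this last number lies in $[0,J_t]$.

The cluster $F_t$ has diameter $0.2+O(\zeta)$. The monitor of $z$ is at distance $0.9\sqrt2$ from $z$. It is strictly farther from the rest of $O_t$, by orthogonality, and at distance more than $1.4$ from all other examples outside $F_t$. So its neighbors are $F_t\cup\{z\}$. Likewise, the neighbors of the relay are $F_t\cup\{o_{t+1}\}$, since the next ruler, if there is one, points directly away from it.

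All these comparisons are strict. A small perturbation preserves them and removes any ties at the other examples.

*Step 3: signed weights.* For a real function $u$ on the types, define the *load* $\ell_j$ of example $j$ as the sum of $u$ over the types that have $j$ as a neighbor. Require all loads to vanish, except at $p_s$ and $o_{s+1}$.

The loads on $E_t$ and on the points $p_{t,G}$ force $u$ to be a multiple of $v_t$ on $X_t$. The loads on the ports link consecutive multiples. Then, for $t=1,2,\dots$ in turn, the loads on $O_t$ determine $u$ at the monitors, and the load on $F_t$ determines $u$ at the relay. The solutions therefore form a line. We take the solution that equals $\phi_{t-1}v_t$ on $X_t$.

Restrict $u$ to the first $t$ modules. Its values sum to zero and every type has $k$ neighbors, so its loads also sum to zero. They vanish except at $p_t$, where the load is $\phi_t$, and at $o_{t+1}$. The relay of module $t$ thus has value $-\phi_t$. In particular,
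$$\max_j|\ell_j|=|\phi_s|\ne0.\tag{8}$$

We can now list the values of $|u|$ in module $t$, in units of $|\phi_{t-1}|\le1$.

| Module | Types of $E_t$ | Types of $F_t$ |
|---|---|---|
| wire | $1,\ 1$ | $1,\ 1$ |
| halver | $\frac12,\frac12,\frac12,\frac12$ | $1,\frac12,\frac12$ |
| Theorem 1 | at most $\lVert v_t\rVert_1$ each | at most $\lVert v_t\rVert_1+1$ each |

In the last row, $|\phi_{t-1}|\le k^{-3}$ and $\|v_t\|_1\le10k/4$, so $|u|\le2/k$.

*Step 4: the labels.* Designate as *voters* all examples outside the clusters, together with one example from each cluster. Consider the incidence matrix of types against voters. Its rows are linearly independent. Indeed, examples in one cluster have equal loads, so a dependency would make all loads vanish. It would then be a multiple of $u$, and (8) forces that multiple to be zero.

We can therefore choose $\beta$, supported on the voters, so that $\sum_{j\sim_ki}\beta_j$ has the sign of $u$ at every copy $i$ of a type with $u\ne0$. Every example has a voter among its neighbors. A small perturbation of $\beta$ on the voters thus makes all $m$ sums nonzero. Let $y_i$ be their signs. The rule with $\alpha_j=\beta_jy_j$ classifies the whole sample correctly and uses only the voters.

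*Step 5: the risk.* Let $f=\lfloor(k-2)/4\rfloor\ge(k-5)/4$. In wires and halvers, give $2f$ copies to each type marked $1$ in the table and $f$ copies to each type marked $\frac12$. Give one copy to every other type, and fill the remaining places of each cluster arbitrarily. Every type then has at least $(k-5)|u|/2$ copies.

Share the amount $(k-5)|u|/2$ equally among these copies, and give $0$ to examples outside the clusters. This defines weights $\omega_i\in[0,1]$. Each wire carries total weight $2(k-5)$. By (8), for every $\alpha\in\mathbb R^m$,
$$\sum_i\omega_iy_ih_\alpha(x_i)=\frac{k-5}2\sum_j\ell_j\alpha_jy_j\le m|\phi_s|\,\|\alpha\|_1 .$$
Nonnegativity and convexity give $\psi(z)\ge\omega_i(1-|\psi'(0)|z)$. Also $m\le2ks_1+3k(s_2+s_3)$. Therefore
$$R(\alpha)\ge\frac{2(k-5)s_1}{2ks_1+3k(s_2+s_3)}-|\psi'(0)|\,|\phi_s|\,\|\alpha\|_1.\tag{9}$$

*Step 6: the parameters.* Take $s_1=C_2(s_2+s_3)$, with $C_2$ a large integer depending on $\tau$. For large $k$, the fraction in (9) is at least $(1+\tau)/2$. The number of voters is
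$$1+\sum_t(|\mathcal G_t|+J_t+3)\le s_3(Lb+Cb\log b)+C\log k .$$
Let $s_3$ be the largest integer for which the right side is at most $n$. The sample is then $n$-separable. Since $Lb=\Theta(k)$ and $n\ge k\log k$, we have $m=O(n)$ and
$$s_3Lb\ge n\big(1-O(1/\log k)\big).$$
Theorem 1 gives $1/|\phi_s|\ge(cb)^{\kappa s_3Lb}$. Because $b^{1/\log k}=O(1)$, this is at least $(cb)^{\kappa n}$ for a smaller $c$. Now (9) yields (7). The bound on iterations follows from (3), after decreasing $c$ to absorb the factor $m=O(n)$. ∎

### 4.3 GNNB is exponential already for $k=6$

**Corollary 1:** Let $d\ge2$, $k\ge6$ and $r\ge1$. There is a separable sample of at most $5kr$ points in $\mathbb R^d$ on which GNNB, with any sequence of indices, needs at least $c\,4^r/(kr)$ iterations to reach $R\le1/16$.

**Proof:** Use $s_1=s_2=r$ and $s_3=0$. Steps 2–5 then require only $k\ge6$. The fraction in (9) is at least $1/15$, and $\phi_s=2^{-r}$. Apply (3). ∎

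### 4.4 Halfspace matrices have large inverses

**Corollary 2:** Fix $d\ge2$. Let $\chi_d(N)$ be the largest absolute value of an entry in the inverse of a nonsingular $N\times N$ incidence matrix of points and halfspaces in $\mathbb R^d$. For large $N$,
$$(cN/\log^2N)^{\kappa N}\le\chi_d(N)\le(CN)^{\kappa N}.$$

**Proof:** On a finite set, halfspaces can be replaced by balls. The upper bound thus follows from Cramer's rule and Lemma 6 with $K=N$.

For the lower bound, take the largest $g$ for which the size bound of Theorem 1 is at most $N$. Then $Lb\ge N(1-O(1/\log N))$. Delete the last point added in the proof of that theorem, so that the kernel is a line.

Keep a maximal independent set of the halfspaces and add $\{x:x_1>1\}$. The incidence matrix is square and nonsingular. One column of its inverse is the restriction of $v/\rho$, which has the entry $-1/\rho$. To reach order $N$, repeatedly add a point outside the convex hull and a halfspace that isolates it. The matrix stays block triangular, so this entry of the inverse is preserved. ∎

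## 5 DISCUSSION

The WLA of [1] implies $|\eta_j|\ge c\vartheta\varrho\,n_j$. By (2), it can hold for only $O(m/(\vartheta\varrho)^2)$ iterations. On the samples of Theorem 3, it can therefore hold until the risk reaches $\tau$ only if
$$\vartheta\varrho\le(ck/\log^2k)^{-\kappa n}.$$
This is consistent with [1, Theorem 4]. It shows that separability, fixed dimension and an optimal choice of examples, even taken together, do not give a polynomial version of that theorem.

The closest lower bound for boosting that we know is [4, Theorem 10], and we follow it in passing from the norm of good solutions to the number of iterations. Its matrix is dense and triangular and carries no geometric constraint. Theorem 3 holds for actual $k$-NN neighborhoods in the plane, applies to targets arbitrarily close to the initial risk, and has a matching exponent. Vattani [16] proved a result of a similar kind for $k$-means in the plane, by a different construction.

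Corollary 2 is the fixed-dimensional counterpart of the bound $N^{(1/2+o(1))N}$ of Alon and Vu [6], whose exponent it approaches as $d$ grows. Their proof extends Håstad's construction [5] on the Boolean cube. Ours converts a determinant into a ratio, through Lemmas 3 and 4. The number $\kappa$ is also the discrepancy exponent of halfspaces [10]. Alon, Gonen, Hazan and Moran [17] connected discrepancy with boosting to obtain bounds in terms of a given edge. Our question is how small that edge can become.

The lower bound has three limits.

- It concerns the surrogate risk, and does not bound the time needed to reach zero training error.
- Its samples are adversarial, so it says nothing about typical data.
- The norm bound (7) is independent of the algorithm, but the iteration bound uses the gentle steps through (3). We do not claim it for the unbounded steps of UNN.

## 6 CONCLUSION

For fixed $d\ge2$, $k\to\infty$ and $n\ge k\log k$, greedy GNNB needs $k^{(1-1/d+o(1))n}$ iterations in the worst case to reach a fixed surrogate risk on $n$-separable samples. No other choice of examples improves this exponent. On the line, the number of iterations is polynomial.

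In terms of the sample size alone, the same theorems give $k^{\Theta(m)}$ iterations for separable samples of at most $m$ points, when $d\ge2$, $k$ is large and $m\ge Ck\log k$. The constant in that exponent remains open, as does the need for the factor $\log^2k$ in (1).
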